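\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\SE}{\mathrm{SE}(2)}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\spn}{span}

\title{Optimality of Translations as Transport Maps on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A translation of Euclidean space is an optimal transport map for every measure. Bon, Pai, Bellaard, Mula and Duits showed that on a Lie group with a nontrivial compact subgroup, such as $\SE$, some translation fails to be optimal for some measure. In this paper, we replace this counterexample by a classification. For every left-invariant Riemannian or sub-Riemannian distance $d$ on a connected Lie group, and every cost $d^p$ with $p\ge1$, we determine which right translations are optimal for 1) some absolutely continuous measure, 2) some measure whose support has an interior point, and 3) all measures. We assume nothing about abnormal geodesics, which can make the first two answers differ. On a non-abelian group, almost every right translation turns out to be non-optimal for every absolutely continuous measure. We also characterize the left translations that are optimal for all measures. Finally, for arbitrary continuous left-invariant distances, we show that counterexamples exist on every connected Lie group other than $\R^n$.
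\end{abstract}

\section{Introduction}

\subsection{Translations on Lie Groups}
Data with symmetries are often represented as measures on a Lie group $G$. Images can be lifted to the roto-translation group $\SE$ \cite{BPBMD}, and complex signals to the reduced Heisenberg group \cite{CPBI}. The lifted data are then compared and interpolated by optimal transport with respect to a left-invariant distance.

The simplest way to move a measure on $G$ is to apply a left translation $L_g(x)=gx$ or a right translation $R_g(x)=xg$. Right translations are the natural candidates for optimal maps, because they commute with the symmetries $L_h$ of the cost and move all points by the same distance. When $R_g$ is optimal, a measure and its translate are joined by a Wasserstein geodesic made of translates. This is the familiar behavior in $\R^n$, and we ask when it persists.

\subsection{Translations as Transport Maps}
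Our starting point is the non-optimality theorem of Bon, Pai, Bellaard, Mula and Duits \cite[Theorem 3.3]{BPBMD}. If $G$ has a nontrivial compact subgroup, $d$ is left-invariant and $p\geq 1$, it provides a measure $\mu$ and an element $g$ such that $R_g$ (or $L_g$) is not optimal for the cost $d^p$. The example consists of two atoms on a circle subgroup and a half turn. It leaves open what happens on other groups, for other elements, and for measures with a density.

Positive results are known on the Heisenberg group. Ambrosio and Rigot \cite[Example 5.7]{AR} studied its right translations for the quadratic cost, where the horizontal ones are optimal. Balogh, Titkos and Virosztek \cite{BTV} treated the Kor\'anyi distance and other exponents. Cristinelli, Pai, Brune and Iglesias \cite[Proposition 3.7]{CPBI} recently did the same on the reduced group. On the sub-Lorentzian Heisenberg group, Borza, Klingenberg and Wood \cite[Theorem 46]{BKW} give a necessary and sufficient condition for absolutely continuous measures. In these works optimality comes from a projection onto an abelian quotient, and the easy half of Theorem~\ref{thm:main}(c) below is the same idea. Homomorphisms to $\R$ also appear in Rosendal's study of Wasserstein distances between right translates on amenable groups \cite{Ros}.

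On a general sub-Riemannian group, one cannot obtain necessary conditions by differentiating a Kantorovich potential twice. The squared distance need not be semiconcave, and the regularity theory of \cite{AL,FR} requires hypotheses on abnormal minimizers. We work instead with cycles that have a bounded number of points. For the converse we adapt the principle behind the Lusin-type theorems of Alberti \cite{Alb} and Balogh \cite{Bal} (see also \cite{AMM}): a form that is not closed can have a primitive on a Cantor set of positive measure.

\subsection{Contributions}
Let $G$ be a connected Lie group with Lie algebra $\g$, and let $p\ge 1$.
\begin{enumerate}
\item \textbf{Classification of optimal right translations.} Let $d$ be Riemannian or sub-Riemannian, with horizontal space $\Delta\subseteq\g$. Our main result, Theorem~\ref{thm:main}, says that $R_g$ is optimal for some absolutely continuous measure if and only if the shortest path from $e$ to $g$ is unique, has the form $\exp(tX)$, and
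\[
X\perp\Delta\cap[V_X,V_X],\qquad\text{where } V_X=\Delta+\ad_X\Delta+\ad_X^2\Delta+\cdots.
\]
For supports with an interior point, $[V_X,V_X]$ must be replaced by $[\g,\g]$. Example~\ref{ex:engel} shows that these conditions differ. Optimality for all measures is equivalent to the existence of a $1$-Lipschitz homomorphism $\chi:G\to\R$ with $\chi(g)=d(e,g)$.
\item \textbf{The sharp hypothesis on the group.} For any continuous left-invariant distance, a counterexample as in \cite{BPBMD} exists, on each side, unless $G\cong\R^n$ and $d(0,\cdot)^p$ is convex (Theorem~\ref{thm:groups}).
\item \textbf{Left translations.} For Riemannian and sub-Riemannian distances, $L_g$ is optimal for all measures exactly when $d(x,g^kx)=k\,d(e,g)$ for all $x$ and $k\geq1$ (Theorem~\ref{thm:left}).
\end{enumerate}

\subsection{Structure of the Article}
Section~\ref{sec:background} collects the background. Section~\ref{sec:groups} determines the groups on which all translations are optimal. Sections~\ref{sec:right} and~\ref{sec:left} treat a given right and a given left translation, and each ends with the consequences for $\SE$.

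\section{Background: Invariant Distances and Cyclical Monotonicity}\label{sec:background}

\subsection{Lie Groups}
Throughout, $G$ is a connected Lie group and $d$ is a left-invariant distance that is continuous for the manifold topology. We identify $Y\in\g$ with the left-invariant vector field $Y\varphi(x)=\frac{\rd}{\rd t}\big|_{t=0}\varphi(x\exp tY)$, and $\log$ is the inverse of $\exp$ near $e$. For a subspace $V\subseteq\g$, we write $[V,V]$ for the span of the brackets of its elements. We fix an inner product $\ip{\cdot}{\cdot}$ on $\g$, with norm $|\cdot|$. Constants $C$ may change from line to line.

The \emph{control} of an absolutely continuous curve $\zeta$ is its left-trivialized velocity $a=\zeta^{-1}\dot\zeta$. We call $\zeta$ a \emph{$V$-curve} if $a$ takes values in $V$. Let $\End(a)$ be the endpoint of the curve that starts at $e$ and has control $a$. Concatenating controls multiplies endpoints. For $\|a\|_{L^1}$ small, the Magnus (or continuous Baker--Campbell--Hausdorff) expansion \cite{Str} reads
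\begin{equation}\label{eq:magnus}
\log\End(a)=\sum_{j\ge1}\Omega_j(a),\qquad \Omega_1(a)=\int a\,\rd t,\qquad |\Omega_j(a)|\le(C\|a\|_{L^1})^j .
\end{equation}
Here $\Omega_j(a)$ is homogeneous of degree $j$. It is a linear combination, with universal coefficients, of iterated integrals of brackets of $j$ values of $a$.

\subsubsection*{Sub-Riemannian Distances}
Let $\Delta\subseteq\g$ be a subspace that generates $\g$ as a Lie algebra. The associated \emph{sub-Riemannian distance} $d(x,y)$ is the infimum of $\int|a|\,\rd t$ over the $\Delta$-curves from $x$ to $y$. This term always includes the Riemannian case $\Delta=\g$. A \emph{minimizer} is a shortest $\Delta$-curve, parametrized on $[0,1]$ with constant speed.

We use the following standard facts \cite{ABB}. The distance induces the manifold topology, and any two points are joined by a minimizer. The map $\End$ is sequentially weakly continuous on $L^2([0,1];\Delta)$. For some $Q$, each compact set is covered by $O(r^{-Q})$ balls of radius $r$ as $r\to0$. A \emph{Carnot group} is a simply connected group with a graded Lie algebra $\g_1\oplus\dots\oplus\g_s$ generated by $\Delta=\g_1$.

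\begin{lemma}\label{lem:char}
Let $\varphi$ be continuous on a nonempty open set $O\subseteq G$, and let $\Delta$ generate $\g$. Suppose that $Y\varphi$ exists and is constant on $O$ for each $Y\in\Delta$. Then $\varphi$ is smooth, $Y\varphi$ is constant for all $Y\in\g$, and $Y\varphi=0$ for $Y\in[\g,\g]$. If $O=G$, then $\varphi-\varphi(e)$ is a homomorphism.
\end{lemma}
\begin{proof}
Let $\mathfrak h$ be the space of those $Y\in\g$ for which the distribution $Y\varphi$ is constant. It contains $\Delta$. If $Y,Z\in\mathfrak h$, then $[Y,Z]\varphi=0$. So $\mathfrak h$ is a subalgebra and equals $\g$, which gives the first assertions. If $O=G$, then $y\mapsto\varphi(xy)-\varphi(y)$ has zero differential and is constant.
\end{proof}

\subsection{Optimal Transport}
Fix $p\in[1,\infty)$. By a \emph{measure} we mean an element of $\cP_p(G)$, the set of Borel probability measures with finite $p$-th moment. A translation $T$ is \emph{optimal for $\mu$} if $(\mathrm{Id}\times T)_\#\mu$ minimizes $\int d^p\,\rd\pi$ among the couplings $\pi$ of $\mu$ and $T_\#\mu$. Put
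\[
c_T(x,y)=d(x,Ty)^p-d(y,Ty)^p .
\]
A set $E$ is \emph{$T$-monotone} if $\sum_{i=1}^kc_T(x_i,x_{i+1})\ge0$ for every cycle $x_1,\dots,x_k,x_{k+1}=x_1$ in $E$.

\begin{lemma}\label{lem:ot}
Let $T$ be a left or right translation.
\begin{enumerate}
\item[(a)] $T$ is optimal for $\mu$ if and only if $\spt\mu$ is $T$-monotone.
\item[(b)] Let $c:E\times E\to\R$ be continuous and zero on the diagonal. All its cycle sums are nonnegative if and only if it has a \emph{potential}, that is, a function $\varphi:E\to\R$ with $\varphi(y)-\varphi(x)\le c(x,y)$. Potentials are continuous.
\item[(c)] Left translates of $R_g$-monotone sets are $R_g$-monotone. A set that is $R_g$-monotone for $p=1$ is $R_g$-monotone for every $p\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a continuous nonnegative cost on a Polish space, a plan of finite cost is optimal if and only if its support is cyclically monotone \cite[Theorem 5.10]{Vil}. This is (a). Part (b) is Rockafellar's construction: let $\varphi(x)$ be the infimum of the sums of $c$ along chains from a base point to $x$. The converse follows by telescoping, and continuity from $-c(y,x)\le\varphi(y)-\varphi(x)\le c(x,y)$. Part (c) follows from left-invariance and from Jensen's inequality, since $d(x,xg)=d(e,g)$ is constant.
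\end{proof}

In particular, $T$ is optimal for all measures if and only if $G$ is $T$-monotone.

\subsection{The Roto-translation Group}
We write the elements of $\SE=\R^2\rtimes\mathrm{SO}(2)$ as $(v,\theta)$ with $\theta\in[-\pi,\pi)$. Forward motion, sideways motion and rotation give a basis $A_1,A_2,A_3$ of $\g$, with $[A_3,A_1]=A_2$, $[A_3,A_2]=-A_1$ and $[A_1,A_2]=0$. As in \cite{BPBMD}, we take this basis to be orthogonal with $|A_i|=w_i$. We also allow $\Delta=\spn\{A_1,A_3\}$, and indicate this case by $w_2=\infty$.

\section{Groups on which All Translations are Optimal}\label{sec:groups}
We first find the exact hypothesis for the conclusion of \cite[Theorem 3.3]{BPBMD}. In this section $d$ need not be a length distance.

\begin{theorem}\label{thm:groups}
Let $d$ be a continuous left-invariant distance on a connected Lie group $G$, and let $p\geq1$. The following are equivalent:
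\begin{enumerate}
\item[(i)] every right translation is optimal for every measure;
\item[(ii)] every left translation is optimal for every measure;
\item[(iii)] $G\cong\R^n$ and $\ell=d(e,\cdot)^p$ is convex.
\end{enumerate}
\end{theorem}
\begin{proof}
By Jensen's inequality and Lemma~\ref{lem:ot}(a), (iii) implies (i) and (ii). We show that each of (i) and (ii) implies the following property, and that this property forces $G$ to be abelian:
\begin{equation}\label{eq:local}
\text{some open neighborhood $O$ of $e$ is $R_g$-monotone for all $g\in O$.}
\end{equation}

Under (i) this is clear. Assume (ii), fix $X\in\g$, and put $T_t=L_{\exp tX}$ and $D_t(x)=d(x,T_tx)^p$. We test the monotonicity of $T_t$ on the cycle
\[
y,\ T_sy,\ \dots,\ T_{ks}y,\ T_{ks}x,\ \dots,\ T_sx,\ x .
\]
The maps $T_s$ are commuting isometries, so the two terms that connect the orbits do not depend on $k$. Dividing by $k$ and letting $k\to\infty$ gives
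\[
D_{t+s}(y)-D_t(y)\ge D_t(x)-D_{t-s}(x).
\]
Take $s=1/m$, sum over $t=s,2s,\dots,1$, and let $m\to\infty$. We get $D_1(y)\ge D_1(x)$ for all $x,y$. Thus $\ell(x^{-1}zx)=\ell(z)$ for all $x\in G$ and $z\in\exp\g$. For $g,x_1,\dots,x_k$ in a small neighborhood of $e$, the monotonicity of $L_g$ on the cycle $(x_i^{-1})$ now gives
\[
\sum_i\ell(x_{i+1}^{-1}x_ig)=\sum_i\ell(x_igx_{i+1}^{-1})\ge\sum_i\ell(x_igx_i^{-1})=k\ell(g).
\]
Reversing the cycle yields \eqref{eq:local}.

Now assume \eqref{eq:local}. Choose an open neighborhood $O'$ of $e$ with $O'O'\subseteq O$, and a smooth probability density $\rho$ with compact support in $O'$. The function $\ell_\rho(z)=\int\ell(zy)\rho(y)\,\rd y$ is smooth. Fix $z\in O'$. Averaging \eqref{eq:local} over $g=zy$ shows that
\[
c(x,x')=\ell_\rho(x^{-1}x'z)-\ell_\rho(z)
\]
has nonnegative cycle sums on $O$. Its potential satisfies $-c(x',x)\le\varphi(x')-\varphi(x)\le c(x,x')$. Hence $Y\varphi$ exists and equals the constant $\frac{\rd}{\rd t}\big|_{t=0}\ell_\rho(\exp(tY)z)$. By Lemma~\ref{lem:char}, this constant vanishes for $Y\in[\g,\g]$. For such $Y$, the function $t\mapsto\ell_\rho(\exp tY)$ is therefore constant on an interval around $0$ that does not depend on $\rho$. Letting $\rho$ concentrate at $e$ gives $\ell(\exp tY)=0$ on this interval, so $Y=0$.

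Thus $G$ is the product of a vector group and a torus, and $L_g=R_g$. A nontrivial torus contains an element $g$ of order two. Then $R_g$ preserves $\frac12(\delta_e+\delta_g)$ and is not optimal for it. Hence $G\cong\R^n$. Two-point cycles give $\ell(g+h)+\ell(g-h)\ge2\ell(g)$, so the continuous function $\ell$ is convex.
\end{proof}

\section{Optimality of a Given Right Translation}\label{sec:right}
From now on $d$ is the sub-Riemannian distance of a generating subspace $\Delta\subseteq\g$. We address the following question.
\begin{center}
\emph{Given $g\in G$, how large can the support of $\mu$ be if $R_g$ is optimal for $\mu$?}
\end{center}
We say that $g$ is \emph{straight with generator $X\in\Delta$} if $t\mapsto\exp(tX)$ is the one and only minimizer from $e$ to $g$. Let $V_X$ be the smallest $\ad_X$-invariant subspace of $\g$ that contains $\Delta$. Equivalently,
\[
V_X=\spn\{\Ad_{\exp tX}Y:\ Y\in\Delta,\ t\in[0,1]\}.
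\]

\begin{theorem}\label{thm:main}
Let $G$ be a connected Lie group with a left-invariant sub-Riemannian distance, let $p\ge1$, and let $g\in G$. In each of \textup{(a)}, \textup{(b)} and \textup{(c)}, the three statements are equivalent.
\begin{enumerate}
\item[(a)]
\begin{enumerate}
\item[(a1)] $R_g$ is optimal for some measure whose support has positive Haar measure.
\item[(a2)] $R_g$ is optimal for some absolutely continuous measure.
\item[(a3)] $g$ is straight, and its generator satisfies $X\perp\Delta\cap[V_X,V_X]$.
\end{enumerate}
\item[(b)]
\begin{enumerate}
\item[(b1)] $R_g$ is optimal for some measure whose support has an interior point.
\item[(b2)] $R_g$ is optimal for all measures whose support has sufficiently small diameter.
\item[(b3)] $g$ is straight, and its generator satisfies $X\perp\Delta\cap[\g,\g]$.
\end{enumerate}
\item[(c)]
\begin{enumerate}
\item[(c1)] $R_g$ is optimal for some measure with support $G$.
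\item[(c2)] $R_g$ is optimal for all measures.
\item[(c3)] There is a $1$-Lipschitz homomorphism $\chi:G\to\R$ with $\chi(g)=d(e,g)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In each part, the second statement clearly implies the first. We prove that the first implies the third in Sections~\ref{sec:closing} and~\ref{sec:nec}, and that the third implies the second in Section~\ref{sec:suf}. All statements hold for $g=e$, so we assume that $\tau:=d(e,g)>0$.

\subsection{Closing Cycles with Perturbed Minimizers}\label{sec:closing}
Let $H=L^2([0,1];\Delta)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Fix a minimizer $\gamma$ from $e$ to $g$, with control $u\in H$, so that $\|u\|=\tau$. For $w\in H$ define
\[
h(w)=\End(u+w)\,g^{-1},\qquad \widetilde w(t)=\Ad_{\gamma(t)}w(t),\qquad Sw=\int_0^1\widetilde w\,\rd t .
\]
If $\zeta$ has control $u+w$, then $\zeta\gamma^{-1}$ has control $\widetilde w$. Therefore $h(w)=\End(\widetilde w)$. The control $\widetilde w$ takes values in
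\[
V=\spn\{\Ad_{\gamma(t)}Y:\ Y\in\Delta,\ t\in[0,1]\}\supseteq\Delta .
\]
The map $S:H\to V$ is onto, since a functional that annihilates its image annihilates every $\Ad_{\gamma(t)}Y$.

Put $V^1=V$ and $V^{j+1}=V^j+[V,V^j]$, so that $V^s=\g$ for some $s$. Choose a splitting $\g=\g_1\oplus\dots\oplus\g_s$ with $V^j=\g_1\oplus\dots\oplus\g_j$, and let $P_j$ be the projections. We use the dilations and the gauge
\[
\delta_r=\sum_jr^jP_j,\qquad \nu(z)=\max_j|P_j\log z|^{1/j}\quad(z\text{ near }e).
\]
The elements $h(w)$ with $w$ small need not fill a neighborhood of $e$, and they need not form a symmetric set. The next lemma shows that products of a fixed number of them suffice.

\begin{lemma}\label{lem:closing}
There are $k_0$ and $C$ such that every $z$ near $e$ can be written as
\[
z=h(w_1)\cdots h(w_{k_0})\qquad\text{with }\|w_i\|\le C\nu(z).
\]
\end{lemma}
\begin{proof}
Let $N$ be the Carnot group whose Lie algebra is $\bigoplus_jV^j/V^{j-1}$, where $V^0=0$. The splitting identifies this algebra with $\g$ as a vector space. For a $V$-valued control $a$ we have $\Omega_j(a)\in V^j$. So \eqref{eq:magnus} gives
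\begin{equation}\label{eq:blowup}
\delta_{1/r}\log\End(ra)\longrightarrow\Theta(a):=\sum_{j=1}^sP_j\Omega_j(a)\qquad(r\downarrow0),
\end{equation}
uniformly on $L^1$-bounded sets. The right side is the Magnus expansion in $N$. Hence $\exp_N\Theta(a)$ is the endpoint of the control $a$ in $N$.

Write $|Z|_\infty=\max_j|P_jZ|$ and $K=\{|Z|_\infty\le2\}$. Since $V$ generates the Lie algebra of $N$, the proof of Chow's theorem provides a point at which a product map $(Y_1,\dots,Y_q)\mapsto\prod_i\exp_NY_i$, with $Y_i\in V$, is a submersion. After appending the inverses of these particular factors, its value at that point is the identity. Taking a local section and dilating it, we obtain continuous maps $Y_1,\dots,Y_{2q}:K\to V$ with
\[
\exp_NZ=\exp_NY_1(Z)\cdots\exp_NY_{2q}(Z)\qquad(Z\in K).
\]

Let $J:V\to H$ be a linear right inverse of $S$, and put $v_i=JY_i(Z)$. For an integer $M$, let $a_Z$ be the concatenation of $M$ copies of $\widetilde v_1/M$, then $M$ copies of $\widetilde v_2/M$, and so on. In $N$, the $i$-th block has endpoint $\exp_N(M\Theta(\widetilde v_i/M))$. By homogeneity,
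\[
M\Theta(\widetilde v_i/M)=Y_i(Z)+O(1/M)
\]
uniformly on $K$. We can therefore fix $M$ such that $|\Theta(a_Z)-Z|_\infty\le\frac12$ on $K$.

By \eqref{eq:blowup}, for all small $r>0$ the continuous map $\Psi_r(Z)=\delta_{1/r}\log\End(ra_Z)$ satisfies $|\Psi_r(Z)-Z|_\infty\le1$ on $K$. Given $z\neq e$ near $e$, take $r=\nu(z)$ and $Z_0=\delta_{1/r}\log z$, so that $|Z_0|_\infty\le1$. The map $Z\mapsto Z_0+Z-\Psi_r(Z)$ sends $K$ into itself, and it has a fixed point by Brouwer's theorem. At that point
\[
z=\End(ra_Z)=h(rv_1/M)^M\cdots h(rv_{2q}/M)^M ,
\]
which is the required factorization with $k_0=2qM$. For $z=e$ take all $w_i=0$.
\end{proof}

We will also use that powers of an element can have a small gauge. Suppose that $\log z_\e=\sum_{j\ge m}\e^jW_j$ is a convergent power series with $W_j\in V^j$. Then $P_j\log z_\e=O(\e^{\max(j,m)})$. For every integer $M\ge1$ it follows that
\begin{equation}\label{eq:power}
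\limsup_{\e\downarrow0}\ \e^{-1}\nu(z_\e^{-M})\le CM^{1/m},
\end{equation}
with $C$ independent of $M$.

\subsection{Necessary Conditions}\label{sec:nec}
Define
\[
F(h)=\frac{d(e,hg)^p-\tau^p}{p\tau^{p-2}} .
\]
Then $c_{R_g}(x,y)$ is a positive constant times $F(x^{-1}y)$. Since $d(e,h(w)g)\le\|u+w\|$, Taylor's formula gives
\begin{equation}\label{eq:F}
F(h(w))\le(u,w)+C\|w\|^2\qquad\text{for small }w\in H.
\end{equation}

\begin{proof}[Proof of \textup{(a1)}$\Rightarrow$\textup{(a3)}]
By Lemma~\ref{lem:ot}(a), there is a compact $R_g$-monotone set $E$ of positive Haar measure.

\emph{Step 1: cycles with a bounded number of points.} We use Steinhaus's argument. The measure of $E\setminus Ex^{-1}$ tends to $0$ as $x\to e$. So if $k$ is fixed and $x_1,\dots,x_k$ are close enough to $e$, some $y$ satisfies $yx_i\in E$ for all $i$. Taking $x_i=h_1\cdots h_{i-1}$, we find for every $k$ a neighborhood $O_k$ of $e$ such that
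\begin{equation}\label{eq:steinhaus}
\sum_{i=1}^kF(h_i)\ge0\qquad\text{whenever } h_1,\dots,h_k\in O_k\text{ and }h_1\cdots h_k=e .
\end{equation}
In each application below, the number of factors stays fixed while $\e\to0$.

\emph{Step 2: a Lagrange multiplier.} Let $w\in\ker S$ and $z_\e=h(\e w)$. By \eqref{eq:magnus}, the estimate \eqref{eq:power} holds with $m=2$. Apply \eqref{eq:steinhaus} to $M$ copies of $z_\e$, followed by the factorization of $z_\e^{-M}$ from Lemma~\ref{lem:closing}. Use \eqref{eq:F}, divide by $\e$, and let $\e\downarrow0$. This gives
\[
0\le M(u,w)+CM^{1/2}.
\]
Letting $M\to\infty$, and repeating the argument with $-w$, we get $(u,w)=0$. Hence there is $\lambda\in\g^*$ such that
\begin{equation}\label{eq:multiplier}
(u,w)=\lambda(Sw)\qquad\text{for all }w\in H.
\end{equation}
For the factorization in Lemma~\ref{lem:closing}, the expansion \eqref{eq:magnus} gives $\log z=\sum_iSw_i+O(\nu(z)^2)$. Together with \eqref{eq:F} and \eqref{eq:multiplier}, this yields
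\begin{equation}\label{eq:chain}
\sum_{i=1}^{k_0}F(h(w_i))\le\lambda(\log z)+C\nu(z)^2 .
\end{equation}
By \eqref{eq:steinhaus}, for each fixed $k$ and all $z_1,\dots,z_k$ close enough to $e$,
\begin{equation}\label{eq:second}
z_1\cdots z_k=e\quad\Longrightarrow\quad\sum_{i=1}^k\big(\lambda(\log z_i)+C\nu(z_i)^2\big)\ge0 .
\end{equation}
The constant $C$ does not depend on $k$.

\emph{Step 3: $\lambda$ vanishes on $V\cap[V,V]$.} Suppose that $W=\sum_l[Y_l,Z_l]$ belongs to $V$, where $Y_l,Z_l\in V$. Set
\[
z_\e=\Big(\prod_l\exp(\e Y_l)\exp(\e Z_l)\exp(-\e Y_l)\exp(-\e Z_l)\Big)\exp(-\e^2W).
\]
The coefficient of $\e^j$ in $\log z_\e$ is a combination of brackets of at most $j$ elements of $V$, and it vanishes for $j=1,2$. So \eqref{eq:power} holds with $m=3$.

Write down $M$ copies of the word defining $z_\e$, followed by the single factor $z_\e^{-M}$. Split each factor $\exp(\pm\e Y_l)$ and $\exp(\pm\e Z_l)$ into $M$ equal factors, and apply \eqref{eq:second}. There are three contributions.
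\begin{itemize}
\item The linear terms of the split factors cancel. There are $O(M^2)$ such factors, each of gauge $O(\e/M)$, so they contribute at most $C\e^2$.
\item The $M$ factors $\exp(-\e^2W)$ contribute $-M\e^2\lambda(W)+O(M\e^4)$, because $W\in V$.
\item The last factor contributes at most $CM^{2/3}\e^2+o(\e^2)$.
\end{itemize}
Dividing by $\e^2$ and letting $\e\downarrow0$ gives $M\lambda(W)\le C+CM^{2/3}$ for all $M$. Thus $\lambda(W)\le0$. The same holds for $-W$, so $\lambda(W)=0$.

\emph{Step 4: $\gamma$ is a one-parameter subgroup.} By \eqref{eq:multiplier},
\[
\ip{u(t)}{Y}=\lambda(\Ad_{\gamma(t)}Y)\qquad\text{for all $Y\in\Delta$ and almost every $t$.}
\]
The curve $\Ad_{\gamma(t)}Y$ is absolutely continuous and lies in $V$. Its derivative $[\Ad_{\gamma(t)}u(t),\Ad_{\gamma(t)}Y]$ therefore lies in $V\cap[V,V]$ almost everywhere. By Step 3, $\lambda(\Ad_{\gamma(t)}Y)=\lambda(Y)$. So $u$ is a constant $X\in\Delta$, and $\lambda=\ip{X}{\cdot}$ on $\Delta$. Consequently $V=V_X$, and Step 3 gives $X\perp\Delta\cap[V_X,V_X]$.

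\emph{Step 5: uniqueness.} Steps 2--4 apply to every minimizer from $e$ to $g$. Let $\exp(tX)$ and $\exp(tX')$ be two of them, and let $Y\in\Delta$. Factor $\exp(\e Y)$ by Lemma~\ref{lem:closing} for the first minimizer, and $\exp(-\e Y)$ by the same lemma for the second. Both gauges equal $\e|Y|$. By \eqref{eq:steinhaus} and \eqref{eq:chain},
\[
0\le\e\ip{X-X'}{Y}+C\e^2\qquad\text{for small }\e>0 .
\]
Since $Y$ is arbitrary, $X=X'$.
\end{proof}

\begin{proof}[Proof of \textup{(b1)}$\Rightarrow$\textup{(b3)} and \textup{(c1)}$\Rightarrow$\textup{(c3)}]
In both cases (a1) holds, so $g$ is straight and \eqref{eq:chain} is available. Let $O$ be the interior of the support, and let $\varphi$ be a potential for $F(x^{-1}y)$ on $O$. Fix $x\in O$ and $Y\in\Delta$. For small $|t|$, Lemma~\ref{lem:closing} gives a chain in $O$ from $x$ to $x\exp(tY)$, and another one back. Applying \eqref{eq:chain} to both, we obtain
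\[
|\varphi(x\exp tY)-\varphi(x)-t\ip{X}{Y}|\le Ct^2 .
\]
Hence $Y\varphi=\ip{X}{Y}$ on $O$, and Lemma~\ref{lem:char} gives $X\perp\Delta\cap[\g,\g]$.

If $O=G$, the same lemma shows that $\chi=(\varphi-\varphi(e))/|X|$ is a homomorphism. Its derivative along $Y\in\Delta$ is $\ip{X}{Y}/|X|$. So it is $1$-Lipschitz, and $\chi(g)=|X|=\tau$.
\end{proof}

\subsection{Construction of Monotone Sets}\label{sec:suf}
By Lemma~\ref{lem:ot}(c), it suffices to treat $p=1$. We thus look for a set $E$ and a function $\varphi$ with
\begin{equation}\label{eq:goal}
\varphi(y)-\varphi(x)\le d(x,yg)-\tau\qquad(x,y\in E).
\end{equation}
Under (c3), this holds with $E=G$ and $\varphi=\chi$. This proves (c3)$\Rightarrow$(c2).

For the other two parts, let $X\in\Delta\setminus\{0\}$ satisfy $X\perp\Delta\cap[V,V]$, where $V=V_X$. Put $\hat X=X/|X|$. The orthogonality allows us to choose $\lambda\in\g^*$ with
\begin{equation}\label{eq:lambda}
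\lambda=\ip{\hat X}{\cdot}\ \text{ on }\Delta,\qquad \lambda=0\ \text{ on }[V,V].
\end{equation}
For a $V$-curve $\zeta$ with control $a$, define
\[
a^\perp=a-\lambda(a)\hat X,\qquad I(\zeta)=\int\lambda(a)\,\rd t,\qquad\Lambda(\zeta)=\int|a^\perp|\,\rd t .
\]
We can remove the motion along $\hat X$ from such a curve. With $\theta(t)=\int_0^t\lambda(a)$, the curve
\begin{equation}\label{eq:remove}
\zeta(t)\exp(-\theta(t)\hat X)\quad\text{has control}\quad b=\Ad_{\exp\theta\hat X}a^\perp\in V\cap\ker\lambda .
\end{equation}
Here we used that $V$ is $\ad_X$-invariant and that $[X,V]\subseteq[V,V]\subseteq\ker\lambda$. If $\zeta$ is a minimizer of length $l>0$, then $|a|-\ip{\hat X}{a}\ge|a^\perp|^2/(2|a|)$ gives
\begin{equation}\label{eq:excess}
l\ge I(\zeta)+\frac{\Lambda(\zeta)^2}{2l}.
\end{equation}
So leaving the direction $\hat X$ has a quadratic cost. The next lemma shows that the possible gain around a loop is only cubic.

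\begin{lemma}\label{lem:loop}
There are a simply connected neighborhood $U$ of $e$ and constants $C,\Lambda_0>0$ such that every closed $V$-curve $\zeta$ in $U$ with $\Lambda(\zeta)\le\Lambda_0$ satisfies $|I(\zeta)|\le C\Lambda(\zeta)^3$.
\end{lemma}
\begin{proof}
Fix $t_0>0$ such that $\log\exp(t\hat X)=t\hat X$ for $|t|\le t_0$. Let $\eta(t)=\zeta(0)^{-1}\zeta(t)\exp(-\theta(t)\hat X)$. It starts at $e$ and has the control $b$ of \eqref{eq:remove}. As long as $|\theta|\le t_0$, we have $\int|b|\le C\Lambda(\zeta)$. If $U$ and $\Lambda_0$ are small, then $\exp(\theta\hat X)=\eta^{-1}\zeta(0)^{-1}\zeta$ stays during this time in a neighborhood of $e$ that excludes $\exp(\pm t_0\hat X)$. By continuity, $|\theta|<t_0$ on the whole curve.

Since $\zeta$ is closed, $\log\End(b)=-I(\zeta)\hat X$. Now apply $\lambda$ to \eqref{eq:magnus}. It annihilates $\Omega_1(b)$ by \eqref{eq:remove}, and $\Omega_2(b)\in[V,V]$ by \eqref{eq:lambda}. The remaining terms are $O(\Lambda(\zeta)^3)$.
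\end{proof}

\begin{lemma}\label{lem:compare}
Suppose in addition that $g$ is straight with generator $X$. There is $\kappa>0$ with the following property. For every $\beta>0$, any $x,y$ close enough to $e$ are joined by a $V$-curve $\xi$ in $U$ with $\Lambda(\xi)\le\beta$ and
\[
d(x,yg)-\tau\ge I(\xi)+2\kappa\Lambda(\xi)^2 .
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be a minimizer from $x$ to $yg$, with control $a$. We claim that $a\to X$ in $L^2$ as $x,y\to e$. Indeed, $\|a\|\to\tau$. Every weak limit point steers $e$ to $g$ and has norm at most $\tau$, so it equals $X$ by straightness. Weak convergence and convergence of the norms give the claim.

The curve \eqref{eq:remove} runs from $x$ to $y\exp((\tau-I(\zeta))\hat X)$. We continue it along $\hat X$ to $y$, and call the result $\xi$. Then
\[
I(\xi)=I(\zeta)-\tau,\qquad\Lambda(\xi)\le C\Lambda(\zeta).
\]
By the claim, both quantities tend to $0$ as $x,y\to e$. The control of $\xi$ has $L^1$ norm $\Lambda(\xi)+|I(\xi)|$, so $\xi$ eventually lies in $U$. The inequality follows from \eqref{eq:excess}.
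\end{proof}

\begin{proof}[Proof of \textup{(b3)}$\Rightarrow$\textup{(b2)}]
Here $\lambda$ can be chosen to vanish on $[\g,\g]$. The left-invariant $1$-form $\lambda$ is then closed, so it has a primitive $\varphi$ on $U$. In Lemma~\ref{lem:compare} we have $I(\xi)=\varphi(y)-\varphi(x)$. Thus \eqref{eq:goal} holds on a ball around $e$. Every set of small diameter lies in a left translate of this ball.
\end{proof}

Under (a3), $\lambda$ need not have a primitive. We will build an approximate one on a Cantor set, whose gaps are wide enough for the quadratic cost to exceed the cubic error. The gaps come from the region-growing argument of \cite{GVY}, which we recall.

\begin{lemma}\label{lem:grow}
Let $m$ be a Borel probability measure on a pseudometric space $B$ that is covered by $n$ balls of radius $r$. Let $0<s\le r$ and $\eta>0$ satisfy $(1+\eta)^{\lfloor r/s\rfloor}>n+1$. Then there are Borel sets $E_1,\dots,E_n$ of diameter at most $4r$, at mutual distance at least $s$, with total measure at least $1-2\eta$.
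\end{lemma}
\begin{proof}
Let $z_i$ be the centers of the balls, and let $B_1=B$. Given $B_i$, put $f(t)=\frac1n+m(B_i\cap\bar B(z_i,t))$. Since $\frac1n\le f\le1+\frac1n$, one of the radii $t=r+js$, $0\le j<\lfloor r/s\rfloor$, satisfies $f(t+s)\le(1+\eta)f(t)$. Set $E_i=B_i\cap\bar B(z_i,t)$ and $B_{i+1}=B_i\setminus\bar B(z_i,t+s)$. Then $B_{n+1}$ is empty, and the discarded mass is at most $\eta\sum_i(\frac1n+m(E_i))\le2\eta$.
\end{proof}

\begin{proof}[Proof of \textup{(a3)}$\Rightarrow$\textup{(a2)}]
\emph{Step 1: a transversal distance.} Let $B$ be a small closed $d$-ball around $e$. For $x,y\in B$, let $\varrho(x,y)$ be the infimum of $\Lambda$ over the $V$-curves in $U$ from $x$ to $y$. This is a pseudometric. Minimizers between points of $B$ stay in $U$, so $\varrho\le d$. In particular, $\varrho$ is continuous, and $B$ is covered by $O(r^{-Q})$ $\varrho$-balls of radius $r$.

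For each pair $x,y$, choose a sequence of such curves with $\Lambda\to\varrho(x,y)$. By Lemma~\ref{lem:loop}, the values of $I$ along the sequence are bounded. Let $\alpha(x,y)$ be one of their limit points. Applying Lemma~\ref{lem:loop} to triangles, we get
\begin{equation}\label{eq:defect}
|\alpha(x,y)+\alpha(y,z)-\alpha(x,z)|\le C\big(\varrho(x,y)+\varrho(y,z)+\varrho(x,z)\big)^3 .
\end{equation}
In the same way, the curve $\xi$ of Lemma~\ref{lem:compare} satisfies $|I(\xi)-\alpha(x,y)|\le C\Lambda(\xi)^3$, because $\varrho(x,y)\le\Lambda(\xi)$. Choosing first $\beta$ and then $B$ small enough, we conclude that
\begin{equation}\label{eq:lower}
d(x,yg)-\tau\ge\alpha(x,y)+\kappa\varrho(x,y)^2\qquad(x,y\in B).
\end{equation}

\emph{Step 2: the set.} Let $m$ be a Haar measure restricted to $B$ and normalized. Put $r_k=2^{-k}$, $s_k=r_k^{5/4}$ and $\eta_k=r_k^{1/8}$. The number $(1+\eta_k)^{\lfloor r_k/s_k\rfloor}$ grows faster than any power of $1/r_k$. So Lemma~\ref{lem:grow} applies to $(B,\varrho)$ for all $k\ge k_1$, if $k_1$ is large. We call the resulting sets the \emph{pieces of generation $k$}.

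Take $k_1$ so large that $\sum_{k\ge k_1}2\eta_k<1$. The points that belong to a piece of every generation $k\geq k_1$ then form a set of positive measure. Choose a compact subset $E$ of it that has positive measure and lies in a single piece of generation $k_1$.

Two points of $E$ are in the same \emph{$k$-cell} if they lie in the same piece in each generation $k_1,\dots,k$. The cells form nested partitions of $E$, and $k$-cells have $\varrho$-diameter at most $4r_k$. Points in different $k$-cells are at $\varrho$-distance at least $s_k$.

\emph{Step 3: the potential.} Mark one point in each cell, and let $x_k$ be the marked point of the $k$-cell of $x\in E$. Define
\[
\varphi_k(x)=\sum_{j=k_1}^{k-1}\alpha(x_j,x_{j+1})+\alpha(x_k,x).
\]
By \eqref{eq:defect}, $|\varphi_{k+1}-\varphi_k|\le Cr_k^3$. So $\varphi_k$ converges to a function $\varphi$ with $|\varphi-\varphi_k|\le Cr_k^3$. If $x$ and $y$ share a $k$-cell, then $\varphi_k(y)-\varphi_k(x)=\alpha(x_k,y)-\alpha(x_k,x)$. Using \eqref{eq:defect} again,
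\[
|\varphi(y)-\varphi(x)-\alpha(x,y)|\le Cr_k^3,
\]
where $C$ does not depend on $k_1$.

If $x$ and $y$ share a $k$-cell for every $k$, the left side is zero. Otherwise, take the largest $k$ for which they do. If $k_1$ was chosen large enough, then
\[
Cr_k^3\le\kappa\, r_{k+1}^{5/2}=\kappa s_{k+1}^2\le\kappa\varrho(x,y)^2 .
\]
In both cases \eqref{eq:lower} yields \eqref{eq:goal}. Hence $E$ is $R_g$-monotone, and $R_g$ is optimal for the normalized Haar measure on $E$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Consequences and Examples}

\begin{corollary}\label{cor:ae}
If $G$ is not abelian, there is a Haar-null set $\Sigma\subset G$ with the following property. For every $g\notin\Sigma$, every $p\ge1$ and every $\mu$ that is not singular with respect to Haar measure, $R_g$ is not optimal for $\mu$.
\end{corollary}
\begin{proof}
The support of such a measure has positive Haar measure. By (a3), we can take $\Sigma=\exp\Delta$ if $\Delta\ne\g$, and $\Sigma=\exp([\g,\g]^\perp)$ if $\Delta=\g$. Both are smooth images of proper subspaces.
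\end{proof}

\begin{corollary}
In a Carnot group of any step, $R_g$ is optimal for all measures if $g\in\exp\Delta$. Otherwise it is optimal for no measure whose support has positive Haar measure.
\end{corollary}
\begin{proof}
If $g=\exp X$ with $0\neq X\in\Delta$, let $\chi(x)$ be the inner product of $X/|X|$ with the first-layer component of $\log x$. It satisfies (c3). The second assertion follows from (a3).
\end{proof}

Conditions (a3) and (b3) coincide when $V_X=\g$, and in particular for Riemannian distances. They do not coincide in general.

\begin{example}\label{ex:engel}
Let $G$ be the Engel group, whose nonzero basic brackets are $[X_1,X_2]=X_3$ and $[X_1,X_3]=X_4$. Take $\Delta=\spn\{X_1,X_2,X_4\}$ with this basis orthonormal, and let $g=\exp X$ with $X=tX_4$ and $t>0$ small. Since $X$ is central, $V_X=\Delta$ and $[V_X,V_X]=\R X_3$. So the orthogonality in (a3) holds. The one in (b3) fails, because $X\in\Delta\cap[\g,\g]$.

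To see that $g$ is straight, let $\zeta$ be a minimizer from $e$ to $g$. Its length $l$ satisfies $\Lambda(\zeta)\le l\le t$. Close $\zeta$ along $X_4$. Then Lemma~\ref{lem:loop} and \eqref{eq:excess} give
\[
t\ge l\ge t-C\Lambda(\zeta)^3+\Lambda(\zeta)^2/(2t).
\]
For small $t$ this forces $\Lambda(\zeta)=0$, and hence $I(\zeta)=t$. So the control of $\zeta$ is $X$.

Therefore $R_g=L_g$ is optimal for an absolutely continuous measure, but for no measure whose support has an interior point.
\end{example}

\begin{corollary}\label{cor:se2}
On $\SE$, with any weights (including $w_2=\infty$) and any $p\ge1$, the map $R_{(v,\theta)}$ is optimal for some absolutely continuous measure if and only if $v=0$ and $|\theta|<\pi$. In that case it is optimal for all measures with sufficiently small support. Only $R_e$ is optimal for a measure of full support.
\end{corollary}
\begin{proof}
For $0\ne X\in\Delta$ we have $V_X=\g$, and $[\g,\g]=\spn\{A_1,A_2\}$. So both orthogonality conditions say that $X\in\R A_3$. A curve has length at least $w_3\int|\dot\theta|$, with equality only if its position is constant. Hence $(0,\theta)$ is straight exactly when $|\theta|<\pi$. Finally, a continuous homomorphism $\SE\to\R$ vanishes on the commutator subgroup $\R^2$ and on the compact group $\mathrm{SO}(2)$, so it is zero.
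\end{proof}

\section{Optimality of a Given Left Translation}\label{sec:left}
A left translation is an isometry, but the distance by which it moves a point may vary. Optimality for all measures rules this out.

\begin{theorem}\label{thm:left}
Let $d$ be a left-invariant sub-Riemannian distance and let $p\ge1$. Then $L_g$ is optimal for all measures if and only if
\begin{equation}\label{eq:left}
d(x,g^kx)=k\,d(e,g)\qquad\text{for all }x\in G\text{ and }k\ge1 .
\end{equation}
\end{theorem}
\begin{proof}
Write $T=L_g$ and $D(x)=d(x,Tx)$. If \eqref{eq:left} holds, then $D\equiv d(e,g)$, and every cycle satisfies
\[
\sum_{i=1}^kd(x_i,Tx_{i+1})=\sum_{i=1}^kd(T^ix_i,T^{i+1}x_{i+1})\ge d(Tx_1,T^{k+1}x_1)=k\,d(e,g).
\]
By Jensen's inequality, $G$ is $T$-monotone.

Conversely, let $\varphi$ be a potential for $c_T$ on $G$. Then
\begin{equation}\label{eq:pot}
\varphi(y)-\varphi(x)\le d(x,Ty)^p-D(y)^p\le(D(y)+d(x,y))^p-D(y)^p .
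\end{equation}
The function $D$ is $T$-invariant and $2$-Lipschitz. Put $m=\inf D$.

For $z$ on a minimizer from $y$ to $Ty$, we have $D(z)\le d(z,Ty)+d(Ty,Tz)=D(y)$. Subdividing this minimizer and using \eqref{eq:pot} gives $\varphi(Ty)-\varphi(y)\le pD(y)^p$. By \eqref{eq:pot}, the difference $\varphi(T^kx)-\varphi(T^ky)$ is also bounded in $k$. Taking the infimum over $y$, we obtain
\begin{equation}\label{eq:growth}
\limsup_{k\to\infty}\varphi(T^kx)/k\le pm^p\qquad\text{for every }x.
\end{equation}

We compare this with two lower bounds:
\begin{equation}\label{eq:gain}
\varphi(Tx)-\varphi(x)\ge D(x)^p,\qquad
\varphi(Tx)-\varphi(x)\ge p\int_0^m\max\{m,D(x)-2s\}^{p-1}\,\rd s .
\end{equation}
The first is \eqref{eq:pot} for the pair $(Tx,x)$. For the second, put $x_0=x$, and let $x_{j+1}$ be the point at distance $m/n$ from $x_j$ on a minimizer to $Tx_j$. By \eqref{eq:pot},
\[
\varphi(x_{j+1})-\varphi(x_j)\ge D(x_j)^p-(D(x_j)-m/n)^p,\qquad
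\varphi(Tx)-\varphi(x_n)\ge D(x_n)^p-d(x,x_n)^p\ge0 .
\]
Add these inequalities, use $D(x_j)\ge\max\{m,D(x)-2jm/n\}$, and let $n\to\infty$.

The right sides in \eqref{eq:gain} are $T$-invariant, so by \eqref{eq:growth} both are at most $pm^p$. This forces $D(x)=m$: use the first bound if $p=1$ or $m=0$, and the second otherwise. Thus $D\equiv m=d(e,g)$, and we may assume $m>0$. By \eqref{eq:pot} and subdivision, $\varphi$ is $pm^{p-1}$-Lipschitz. By \eqref{eq:gain}, $\varphi(T^kx)-\varphi(x)\ge kpm^p$. Hence $d(x,T^kx)\ge km$, and the triangle inequality gives equality.
\end{proof}

\begin{corollary}
On $\SE$, a left translation by $g=(v,\theta)\ne e$ is optimal for all measures if and only if $\theta=0$ and $w_1=w_2$.
\end{corollary}
\begin{proof}
If $\theta\neq0$, then $g$ is a rotation about a point and its powers are bounded, so \eqref{eq:left} fails. Let $\theta=0$ and $w=\min(w_1,w_2)$. Turning into a cheapest direction, moving straight and turning back shows that $d(x,g^kx)/k\to w|v|$. So \eqref{eq:left} requires $d(x,gx)=w|v|$ for all $x$. A curve of this length must keep its orientation and move in a cheapest direction. This is possible for every initial orientation only if $w_1=w_2$. In that case the metric is a product metric on $\R^2\times S^1$, and \eqref{eq:left} holds.
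\end{proof}

\section{Conclusion}
We have strengthened the non-optimality theorem of \cite{BPBMD} in three ways.
\begin{enumerate}
\item Compact subgroups are not needed. Non-optimal left and right translations exist on every connected Lie group other than $\R^n$ (Theorem~\ref{thm:groups}).
\item For Riemannian and sub-Riemannian distances on non-abelian groups, non-optimality holds for almost every right translation and every absolutely continuous measure (Corollary~\ref{cor:ae}). The exceptional translations are exactly those of Theorem~\ref{thm:main}(a), and they do not depend on $p$.
\item The translations that are optimal for all measures are characterized on both sides (Theorems~\ref{thm:main}(c) and~\ref{thm:left}).
\end{enumerate}
We have not classified the left translations that are optimal for a single absolutely continuous measure. Step 1 of Section~\ref{sec:nec} uses the left-invariance of $c_{R_g}$, which $c_{L_g}$ lacks in general, so that question needs a different argument.

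\end{document}
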